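# A short proof of selection consistency for sequential interaction group selection with a corrected stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential interaction group selection (SIGS) selects features in a high-dimensional interaction model by two greedy procedures, each stopped by an extended BIC. Luo and Chen state that SIGS is selection consistent under six conditions. However, the statement in their accepted manuscript is false. With $n$ observations and $p=\lceil n^\alpha\rceil$ covariates, $\alpha>1$, all six conditions can hold while an irrelevant feature is selected with probability tending to one. In this article, we correct the penalty of the second procedure and give a short, self-contained proof that the corrected method is consistent. We use the same six conditions, read for standardized features, and one further lower bound on the coefficients. This bound cannot be dropped, and it is automatic when $p$ is at least a fixed positive power of $n$. Under the same conditions, the uncorrected method retains all relevant features with probability tending to one, and it is consistent if $p$ is at most a sufficiently small power of $n$.

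**Key Words:** extended BIC, group search, high-dimensional interaction models, orthogonal matching pursuit, selection consistency.

## 1 Introduction

In genetic and medical applications, the effect of one covariate often depends on the value of another. A standard model for such data is
$$Y=\beta_0+\sum_{j=1}^p\beta_jX_j+\sum_{1\le j<l\le p}\theta_{jl}X_jX_l+\epsilon. \tag{1}$$
The variables $X_j$ and $X_jX_l$ are called simple features, and the triples $\{X_j,X_l,X_jX_l\}$ are called composite features. Let $s_0$ be the set of simple features with nonzero coefficients. A method with output $s^*$ is selection consistent if $P(s^*=s_0)\to1$.

Luo and Chen (2021) proposed the SIGS method for model (1). Its first procedure selects composite features by their multiple correlation with the current residual. Its second procedure selects simple features from those retained by the first. Both are stopped by versions of the extended BIC (EBIC) of Chen and Chen (2008). Their Theorem 1 asserts selection consistency under conditions A1–A3 and B1–B3, recalled below. All references to that paper are to the accepted manuscript SS-2018-0253.

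Both procedures are forms of orthogonal matching pursuit. Induction along the path of this algorithm is a standard argument; see Tropp (2004), Zhang (2009) and Cai and Wang (2011). Bühlmann (2006) and Ing and Lai (2011) compare greedy steps with their population versions. Joseph (2013) treats random designs with a threshold on the normalized residual correlation. The closest earlier work is the analysis of the sequential Lasso by Luo and Chen (2014). Our inequality (10) and its consequence $g_A\ge\lambda\xi_{\min}$ adapt (3.5)–(3.6) of its preprint version.

In this article, we seek a simpler proof of the SIGS theorem. **The theorem cannot be proved as stated, because it is false.** The main defect is that the second EBIC counts only the features retained by the first procedure. We therefore prove it for a penalty that counts all features, with no additional restriction on the growth of $p$ or $|s_0|$. Two smaller adjustments are needed: B3 must refer to standardized features, and the coefficients must be large enough to overcome a penalty of order $\ln n$. Each of the three changes is justified by a counterexample.

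The proof is short for three reasons.

1. One lemma, with an error measured relative to the remaining signal, shows that each step makes a correct choice and that the choice is accepted. It serves both procedures.
2. We never show that the sample and population maximizers coincide, which is the assertion of Lemma 1 of Luo and Chen (2021).
3. We never determine when the first procedure stops. Overfitting has to be excluded only once, at the nonrandom set $s_0$.

The supplement containing the original proof was not available to us, so we make no line-by-line comparison with it.

Section 2 describes the method and states the results. Section 3 proves the corrected theorem. Section 4, which is not needed for that proof, treats the original stopping rule.

## 2 Sequential interaction group selection and its stopping rule

### 2.1 Issues on the second stopping rule

We first describe the difficulty informally; the proof is in Section 4.2. Suppose that $Y=X_1+\epsilon$ and the features are uncorrelated. The $p-1$ composite features containing $X_1$ are equally good in the population. The first procedure therefore takes the one whose two irrelevant members best fit the noise. Together these two members improve twice the log-likelihood by about $2\ln p$, so one of them improves it by about $\ln p$ or more.

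The second procedure sees only three candidates. Since $\binom31=\binom32$, its EBIC charges exactly $\ln n$ for a second feature, whatever its parameter $\gamma$. An irrelevant feature is thus accepted when $p$ is a power of $n$ greater than one.

### 2.2 The SIGS method and the corrected criterion

We observe $n$ independent copies of (1), with $p\ge3$ and $k=|s_0|\ge1$. The error is independent of the covariates, with mean zero and variance $\sigma^2$ bounded away from zero. There are $N=p(p-1)/2$ composite features and $Q=p(p+1)/2$ simple features. A composite feature is relevant if it meets $s_0$.

The algorithm is unaffected by the location and scale of each simple feature. We therefore standardize the simple features to mean zero and variance one, call them $Z_1,\dots,Z_Q$, and denote their covariance matrix by $\Sigma$. Then
$$Y=EY+\sum_{j\in s_0}\xi_jZ_j+\epsilon,\qquad \xi_{\min}=\min_{j\in s_0}|\xi_j|.$$

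Bold letters denote data vectors centered at their sample means. We write $\langle\boldsymbol u,\boldsymbol v\rangle=\boldsymbol u^\top\boldsymbol v/n$ and $\|\boldsymbol u\|^2=\langle\boldsymbol u,\boldsymbol u\rangle$. For a set $A$ of simple features, $H_A$ is the projection onto the span of $\{\boldsymbol z_j:j\in A\}$, and $\tilde{\boldsymbol y}_A=(I-H_A)\boldsymbol y$. The score and the gain of a set $B$ are
$$\hat\rho_A(B)=\|H_B\tilde{\boldsymbol y}_A\|,\qquad G(A,B)=n\ln\frac{\|\tilde{\boldsymbol y}_A\|^2}{\|\tilde{\boldsymbol y}_{A\cup B}\|^2}.$$
For a composite feature, $\hat\rho_A(B)^2$ is the correlation measure of Luo and Chen. For a single feature, $\hat\rho_A(j)=\|\tilde{\boldsymbol y}_A\|\,|\mathrm{corr}(\tilde{\boldsymbol y}_A,\boldsymbol z_j)|$. Hence their two procedures are the same loop applied to different blocks of features.

**SIGS Algorithm**

*The loop.* Start from $A=\emptyset$. While unselected blocks remain and $\tilde{\boldsymbol y}_A\neq0$:

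(i) Find an unselected block $B$ maximizing $\hat\rho_A(B)$.

(ii) If $G(A,B)>\pi(A\cup B)-\pi(A)$, replace $A$ by $A\cup B$. Otherwise stop.

*First procedure.* The blocks are the composite features, $\pi=\pi_1$, and the output is $\mathcal Z^*$.

*Second procedure.* The blocks are the single features in $\mathcal Z^*$, $\pi=\pi_2$, and the output is $s^*$.

Put $\gamma_J=1-\ln n/(2\ln J)$ and $M=|\mathcal Z^*|$. The original penalties are
$$\pi_1(A)=|A|\ln n+2\gamma_N\ln\binom Nm,\qquad \pi_2(A)=|A|\ln n+2\gamma_M\ln\binom M{|A|}, \tag{2}$$
where $m$ is the number of composite features forming $A$. The manuscript omits the logarithms of the binomial coefficients. We treat this as a misprint, but our counterexample covers that reading too.

The *corrected method* keeps $\pi_1$ and replaces $\pi_2$ by
$$\pi_2^\dagger(A)=|A|(\ln n+2\gamma\ln Q),\qquad \gamma>1\text{ fixed}. \tag{3}$$
This is the form of the EBIC in Chen and Chen (2012). Luo and Chen (2013, Section 3) also use the full dimension in the EBIC after screening.

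For $0\le m<J$, the ratio $\binom J{m+1}/\binom Jm=(J-m)/(m+1)$ lies in $[1/J,J]$. Also $|2\gamma_J|\ln J\le2\ln J+\ln n$, and $N,M,Q\le p^2$. Hence, for a constant $C$,
$$\text{one step increases }\pi_1,\ \pi_2\text{ or }\pi_2^\dagger\text{ by at most }C\ln(np). \tag{4}$$

### 2.3 The asymptotic properties of the two methods

Let $\tilde Y_A$ be $Y$ minus its best linear predictor from the features in $A$. The population score is
$$\rho_A(B)=(\phi_B^\top\Sigma_{BB}^{-1}\phi_B)^{1/2},\qquad \phi_j=\mathrm{Cov}(Z_j,\tilde Y_A).$$
It is the standard deviation of the projection of $\tilde Y_A$ onto the features in $B$. In particular, $\rho_A(B)\ge\rho_A(j)=|\phi_j|$ for $j\in B$.

Call $A$ *incomplete* if $s_0\not\subset A$ and $|A\cup s_0|\le3k$. Define
$$g_A=\max_{j\in s_0\setminus A}\rho_A(j),\qquad \kappa=\min\{\xi_{\min},1/(3k)\}.$$
We keep the labels of Luo and Chen for their conditions.

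**A1.** $k^3\ln p/n\to0$.

**A2.** The eigenvalues of $\Sigma_{AA}$, $|A|\le3k$, lie between two positive constants.

**A3.** For some constants $t_0>0$ and $C$, we have $Ee^{tZ_jZ_l}\le C$ and $Ee^{t\epsilon^2}\le C$ for all $j,l$ and $|t|\le t_0$.

**B1.** $n\xi_{\min}^2/(k\ln p)\to\infty$.

The first lemma controls every step taken while a relevant feature is missing.

**Lemma 1.** *Assume A1–A3 and B1. Then $g_A>0$ for every incomplete $A$, and*
$$\max_{A\text{ incomplete}}\ \max_{|B|\le3}\ \frac{|\hat\rho_A(B)-\rho_A(B)|}{g_A}\to0\quad\text{in probability}.$$
*Moreover, there is a constant $c>0$ such that, with probability tending to one, $g_A\ge c\kappa\|\tilde{\boldsymbol y}_A\|$ for all incomplete $A$.*

The second lemma controls the step taken at $s_0$.

**Lemma 2.** *Assume A1–A3. For every fixed $\eta>0$,*
$$\max_{j\notin s_0}G(s_0,j)\le(2+\eta)\ln Q+O_p(1).$$

In the remaining conditions, $q_1,q_2\in(0,1)$ are constants and an empty maximum is zero.

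**B2.** If $A$ is a union, possibly empty, of relevant composite features, with $|A|\le3k$ and $s_0\not\subset A$, then, for $B$ ranging over the composite features,
$$\max_{B\cap(s_0\setminus A)=\emptyset}\rho_A(B)^2<q_1\max_{B\cap(s_0\setminus A)\ne\emptyset}\rho_A(B)^2.$$

**B3.** If $A\subsetneq s_0$, then $\max_{j\notin s_0}\rho_A(j)<q_2\,g_A$.

**B4.** $n\xi_{\min}^2/\ln n\to\infty$.

Only B4 is new. It follows from B1 whenever $\ln n=O(k\ln p)$, in particular when $p$ is at least a fixed positive power of $n$. It also holds when $\xi_{\min}$ is bounded away from zero.

**Theorem 1.** *Assume A1–A3 and B1–B4.*

(i) *For both the original and the corrected method, with probability tending to one, $s_0\subset\mathcal Z^*$ and the first $k$ steps of the second procedure select and accept exactly the features in $s_0$.*

(ii) *For the corrected method, $P(s^*=s_0)\to1$.*

**Theorem 2.** *Consider the original method.*

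(i) *Assume A1–A3 and B1–B4. There is $\alpha_0>0$, depending only on the constants in A3 and the lower bound on $\sigma^2$, such that $P(s^*=s_0)\to1$ if $p\le n^{\alpha_0}$.*

(ii) *Fix $\alpha>1$ and let $p=\lceil n^\alpha\rceil$. Let $X_1,\dots,X_p$ be independent and uniform on $\{-1,1\}$, and let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1)$. Then A1–A3 and B1–B4 hold, but $P(s^*=s_0)\to0$.*

We do not determine the largest admissible $\alpha_0$. Two remarks show why the smaller adjustments are needed, for either method.

*Condition B4 cannot be dropped.* In the model of Theorem 2(ii), take instead $p=3$ and $Y=\xi X_1+\epsilon$ with $n\xi^2=\sqrt{\ln n}$. The other six conditions hold. The first gain is $O_p(\sqrt{\ln n})$, while the first step costs $2\ln n+2\ln3$. With probability tending to one, nothing is selected.

*Condition B3 must refer to standardized features.* Let $U_1,U_2,U_3$ be independent random signs. Put $X_j=(2+U_j)/5$ for $j=1,2$, $X_3=U_3$ and $Y=X_1+X_2+\epsilon$, with normal error. For the raw covariances, B3 holds with $q_2=0.9$, and the other conditions hold too. The first procedure starts with $\{X_1,X_2,X_1X_2\}$ with probability tending to one. After standardization, the covariance with $Y$ is $4/15$ for $X_1X_2$, $1/5$ for $X_1$ and $X_2$, and zero otherwise. The second procedure therefore starts by accepting the irrelevant feature $X_1X_2$.

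## 3 Proof of the selection consistency

Below, $c$ and $C$ are positive constants that may change from line to line. Let $\lambda$ be the lower bound in A2, and let $\delta=\sqrt{\ln p/n}$. Conditions A1 and B1 together say that
$$\sqrt k\,\delta/\kappa\to0. \tag{5}$$
By A1, $n/k^2\ge n^{1/3}$ for large $n$. Adding B4 therefore gives
$$n\kappa^2/\ln(np)\to\infty. \tag{6}$$

### 3.1 Two basic bounds

Suppose that $EW=0$, $EW^2\le1$ and $Ee^{|W|/K}\le C$. The inequality $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ gives $Ee^{tW}\le\exp(t^2/2+CK^3|t|^3)$ for $|t|\le1/(2K)$. For the mean $\bar W$ of $n$ independent copies, Markov's inequality with $t=\pm x/\sqrt n$ yields the Bernstein-type bound
$$P(\sqrt n|\bar W|\ge x)\le2\exp\Big(-\frac{x^2}2+\frac{CK^3x^3}{\sqrt n}\Big),\qquad 0\le x\le\frac{\sqrt n}{2K}. \tag{7}$$

Put $Z_0=\epsilon$. Let $\Delta$ be the largest of the numbers $|\bar Z_j|$ and $|\langle\boldsymbol z_j,\boldsymbol z_l\rangle-\mathrm{Cov}(Z_j,Z_l)|$, $0\le j,l\le Q$. By A3 and $2|Z_jZ_l|\le Z_j^2+Z_l^2$, the bound (7) applies with constant $K$ to a fixed multiple of each $Z_j$ and each $Z_jZ_l-EZ_jZ_l$. A union bound over these $O(p^4)$ variables gives
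$$\Delta=O_p(\delta),\qquad\text{so that }k^{3/2}\Delta=o_p(1)\text{ by A1}. \tag{8}$$

We may thus work on the event $3k\Delta\le\lambda/2$. On this event $\|\boldsymbol z_j\|\le C$ for all $j$. Also, each sample covariance matrix $\hat\Sigma_{AA}$ with $|A|\le3k$ has smallest eigenvalue at least $\lambda/2$.

Let $U=\sum_{j=0}^Qb_jZ_j$ be uncorrelated with every feature in $A$, where $|A|\le3k$. Then $|\langle\boldsymbol z_j,\boldsymbol u\rangle|\le\Delta\|b\|_1$ for $j\in A$, and hence
$$\|H_A\boldsymbol u\|\le\Big(\frac2\lambda\sum_{j\in A}\langle\boldsymbol z_j,\boldsymbol u\rangle^2\Big)^{1/2}\le C\sqrt k\,\Delta\|b\|_1. \tag{9}$$
This holds for all such $A$ and $U$ simultaneously.

### 3.2 Proof of Lemma 1

Let $A$ be incomplete and $D=s_0\setminus A$. We can write
$$\tilde Y_A=\epsilon+\sum_{j\in A\cup s_0}v_jZ_j,\qquad v_j=\xi_j\ \text{ for }j\in D.$$
Put $a=1+\|v\|_1$. We compare both the signal and the error with $a$.

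*The signal.* Since $\phi_j=0$ for $j\in A$,
$$\lambda\|v\|_2^2\le v^\top\Sigma v=\sum_{j\in D}\xi_j\phi_j\le g_A\|\xi_D\|_1. \tag{10}$$
Now $\|v\|_2^2\ge\xi_{\min}\|\xi_D\|_1$, and also $\|v\|_2^2\ge\|v\|_1^2/(3k)\ge\|v\|_1\|\xi_D\|_1/(3k)$. Thus $g_A\ge\lambda\xi_{\min}$ and $g_A\ge\lambda\|v\|_1/(3k)$. Averaging gives
$$g_A\ge\lambda\kappa a/2. \tag{11}$$

*The error.* Let $\boldsymbol u$ be the data vector of $\tilde Y_A$. Since $\boldsymbol y-\boldsymbol u$ lies in the range of $H_A$, we have $\tilde{\boldsymbol y}_A=\boldsymbol u-H_A\boldsymbol u$. Therefore $\|\tilde{\boldsymbol y}_A\|\le\|\boldsymbol u\|\le Ca$, which with (11) proves the last assertion of the lemma.

Put $\hat\phi_j=\langle\boldsymbol z_j,\tilde{\boldsymbol y}_A\rangle$. By (9), for every feature $j$,
$$|\hat\phi_j-\phi_j|\le\Delta a+\|\boldsymbol z_j\|\,\|H_A\boldsymbol u\|\le C\sqrt k\,\Delta a.$$
For $|B|\le3$ we have $\hat\rho_A(B)=(\hat\phi_B^\top\hat\Sigma_{BB}^{-1}\hat\phi_B)^{1/2}\le\|\tilde{\boldsymbol y}_A\|\le Ca$. Replacing $\hat\Sigma_{BB}$ by $\Sigma_{BB}$ changes this score by a factor $1+O(\Delta)$. Then replacing $\hat\phi_B$ by $\phi_B$ changes it by at most $\lambda^{-1/2}\|\hat\phi_B-\phi_B\|_2$. Hence, by (11),
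$$|\hat\rho_A(B)-\rho_A(B)|\le C\sqrt k\,\Delta a\le C\,\frac{\sqrt k\,\Delta}{\kappa}\,g_A.$$
The factor multiplying $g_A$ does not depend on $A$ or $B$, and it is $o_p(1)$ by (5) and (8). ∎

### 3.3 Proof of Lemma 2

Write $H=H_{s_0}$. For $j\notin s_0$, let $U_j$ be the population residual of $Z_j$ on the features in $s_0$, scaled to variance one. Its coefficient vector $b$ is supported on $s_0\cup\{j\}$. By A2, $\|b\|_2\le\lambda^{-1/2}$, and so $\|b\|_1\le C\sqrt k$.

We have $G(s_0,j)=-n\ln(1-r_j^2)$, where $r_j$ is the cosine of the angle between $(I-H)\boldsymbol u_j$ and $(I-H)\boldsymbol\epsilon$. The definition of $\Delta$ and (9) give
$$\|\boldsymbol u_j\|^2=1+O(k\Delta),\quad \|\boldsymbol\epsilon\|^2=\sigma^2+O(\Delta),\quad \|H\boldsymbol u_j\|\le Ck\Delta,\quad \|H\boldsymbol\epsilon\|\le C\sqrt k\,\Delta.$$
Put $W_j=U_j\epsilon/\sigma$. The inner product of the two residual vectors is
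$$\sigma\bar W_j-\bar U_j\bar\epsilon-\langle H\boldsymbol u_j,H\boldsymbol\epsilon\rangle=\sigma\bar W_j+O(k^{3/2}\Delta^2).$$
By (8), uniformly in $j$,
$$r_j=(1+o_p(1))\bar W_j+o_p(\delta). \tag{12}$$

Each $W_j$ has mean zero and variance one. Since $|W_j|\le\sum_l|b_l||Z_l\epsilon|/\sigma$, convexity and A3 give $Ee^{|W_j|/K}\le C$ with $K=C\sqrt k$.

Fix $L>0$, and put $\theta=2+\eta/2$ and $x^2=\theta\ln Q+L$. By A1, $K^3x/\sqrt n\to0$. So for large $n$, (7) gives
$$P\big(\max_jn\bar W_j^2\ge x^2\big)\le2Qe^{-x^2/\theta}=2e^{-L/\theta}.$$
Thus $\max_jn\bar W_j^2\le\theta\ln Q+O_p(1)$. By (12), $\max_j|r_j|=O_p(\delta)$, and $G(s_0,j)=n\bar W_j^2+o_p(\ln p)$ uniformly in $j$. The lemma follows because $p\le Q$. ∎

### 3.4 Proof of Theorem 1

Let $q=\max\{\sqrt{q_1},q_2\}$. We work on the event that, for all incomplete $A$, the score errors in Lemma 1 are at most $(1-q)g_A/3$ and $g_A\ge c\kappa\|\tilde{\boldsymbol y}_A\|$. Its probability tends to one.

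Consider a step in either of the following situations:

- the first procedure is at an incomplete union $A$ of relevant composite features;
- the second procedure is at $A\subsetneq s_0$, and $s_0\subset\mathcal Z^*$.

Call a block *good* if it meets $s_0\setminus A$. Good blocks are unselected, and their largest population score $\rho^*$ is at least $g_A$. By B2 or B3, every other unselected block has population score at most $q\rho^*$. So some good block has sample score at least $(2+q)\rho^*/3$, while all candidates that are not good have sample score at most $(1+2q)\rho^*/3$. The chosen block $B$ is therefore good, and $\hat\rho_A(B)\ge2g_A/3$.

By the least squares property, $\|\tilde{\boldsymbol y}_{A\cup B}\|^2\le\|(I-H_B)\tilde{\boldsymbol y}_A\|^2=\|\tilde{\boldsymbol y}_A\|^2-\hat\rho_A(B)^2$. Hence
$$G(A,B)\ge n\hat\rho_A(B)^2/\|\tilde{\boldsymbol y}_A\|^2. \tag{13}$$
The right side is at least $cn\kappa^2$. By (4) and (6), $B$ is accepted for large $n$.

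Now argue by induction from $A=\emptyset$. Each such step of the first procedure adds at least one relevant feature and at most two irrelevant ones. So $A$ remains an incomplete union of relevant composite features until it contains $s_0$, which takes at most $k$ steps. Later steps only enlarge $A$, and hence $s_0\subset\mathcal Z^*$. The second procedure then adds one relevant feature at each step until $A=s_0$. This proves (i).

For the corrected method, a further step costs $\ln n+2\gamma\ln Q$. By Lemma 2 with $\eta=2\gamma-2$, its gain is at most $2\gamma\ln Q+O_p(1)$, whatever $\mathcal Z^*$ contains. The procedure therefore stops at $s_0$ with probability tending to one. This proves (ii). ∎

## 4 The original stopping rule

### 4.1 Proof of Theorem 2(i)

Since $\pi_2$ depends on $M$, we now need to bound $M$. We use a weighted union bound over models, in the manner of Barron, Birgé and Massart (1999). Take $\alpha_0\le1/8$, so that $\gamma_N$ and $\gamma_M$ are negative. The constants below do not depend on $\alpha_0$.

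Let $S$ be a union of $m\ge1$ composite features involving $h$ covariates. Then $|S|=h+m$ and $2\le h\le2m$. Put $w(S)=h\ln p+\ln m!$. Since $\binom Nm\le N^m/m!$ and $N\le p^2$,
$$\pi_1(S)\ge h\ln n+\frac{\ln n}{\ln N}\ln m!\ge\frac{w(S)}{2\alpha_0}. \tag{14}$$

By A3, there is a constant $\tau$ with $Ee^{t\epsilon}\le e^{\tau^2t^2/2}$ for all real $t$ (Vershynin, 2018, Proposition 2.5.2). Let $c_0=1/(4\tau^2)$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^n$. Conditionally on the covariates, the usual Gaussian linearization gives
$$Ee^{c_0n\|H_S\boldsymbol\epsilon\|^2}=Ee^{\sqrt{2c_0}\,\zeta^\top H_S\boldsymbol\epsilon}\le Ee^{\zeta^\top H_S\zeta/4}\le e^{|S|}.$$
Centering the errors has no effect here, because $H_S$ annihilates constant vectors.

We have $h+m\le Cw(S)$, and at most $p^h(2m)^{2m}\le e^{Cw(S)}$ sets $S$ share the same $(h,m)$. Thus $\sum_Se^{|S|-C_1w(S)}\le\sum_{h,m\ge1}e^{-h-m}\le1$ for an absolute constant $C_1$. By Markov's inequality, with probability at least $1-1/n$,
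$$c_0n\|H_S\boldsymbol\epsilon\|^2\le C_1w(S)+\ln n\quad\text{for all }S. \tag{15}$$
The right side is $o(n)$ uniformly, because $w(S)\le Cp^2\ln p$.

By Section 3.4, with probability tending to one the first procedure passes through a set $A_0\supset s_0$ with $|A_0|\le3k$. Since $\gamma_N<0$, we have $\pi_1(A_0)\le3k\ln n$. The total gain after $A_0$ is at least the total increase of the penalty. Hence (14) and (15) give, with probability tending to one,
$$\pi_1(\mathcal Z^*)\le3k\ln n+n\ln\frac{\|\boldsymbol\epsilon\|^2}{\|\boldsymbol\epsilon\|^2-\|H_{\mathcal Z^*}\boldsymbol\epsilon\|^2}\le C_2\{k\ln n+\alpha_0\pi_1(\mathcal Z^*)\}.$$
If $\alpha_0\le1/(2C_2)$, then (14) shows that $\mathcal Z^*$ involves $h\le2C_2k$ covariates. Thus $M\le h^2\le(k+1)^{C_3}$ for a constant $C_3\ge1$.

If $M=k$, Theorem 1(i) finishes the proof. Otherwise $\ln\{(M-k)/(k+1)\}\le(1-1/C_3)\ln M$. Since $\gamma_M<0$, the step after $s_0$ costs
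$$\ln n+2\gamma_M\ln\frac{M-k}{k+1}\ge\ln n+\Big(1-\frac1{C_3}\Big)(2\ln M-\ln n)\ge\frac{\ln n}{C_3}.$$
By Lemma 2 with $\eta=1$, its gain is at most $6\alpha_0\ln n+O_p(1)$. If also $\alpha_0<1/(6C_3)$, the step is rejected with probability tending to one. ∎

### 4.2 Proof of Theorem 2(ii)

The simple features are bounded, $\Sigma=I$, $k=1$ and $\xi_{\min}=1$. Conditions B2 and B3 concern only $A=\emptyset$, where their left sides vanish. So all the conditions hold.

Put $\boldsymbol e=(I-H_{s_0})\boldsymbol\epsilon$, so that $\|\boldsymbol e\|^2\to1$ in probability. For $S\supset s_0$, put $T(S)=n\|H_S\boldsymbol e\|^2$. Then
$$n\|\tilde{\boldsymbol y}_S\|^2=n\|\boldsymbol e\|^2-T(S).$$
Given the covariates, $T(S)$ is chi-squared with at most $|S|-1$ degrees of freedom. The statements below about the path hold with probability tending to one.

*The first composite feature fits the noise.* By Section 3.4, the first step accepts a composite feature $A$ containing $X_1$. It maximizes $T$ among the $p-1$ composite features containing $X_1$.

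For $l\ge2$, let $\zeta_l=\sqrt n\langle\boldsymbol x_l,\boldsymbol e\rangle/\|(I-H_{s_0})\boldsymbol x_l\|$. Given the covariates, these are jointly normal, with mean zero, variance one and pairwise correlations at most $r=C\Delta=o_p(1)$. Slepian's (1962) inequality says that increasing the covariances of a centered normal vector, with its variances fixed, stochastically decreases its maximum. So $\max_l\zeta_l$ is stochastically at least $\sqrt r\,V_1+\sqrt{1-r}\max_{2\le l\le p}V_l$, where the $V_l$ are independent standard normal variables. Therefore
$$T(A)\ge\max_l\zeta_l^2\ge(2-o_p(1))\ln p. \tag{16}$$

*The first procedure then stops.* There are at most $p^3$ unions of two composite features that contain $X_1$, and each has at most six members. The bound $P(\chi_5^2>x)\le Cx^{3/2}e^{-x/2}$ for $x\ge1$ shows that $T\le(6+o_p(1))\ln p$ for all of them. With (16), this gives
$$\max_BG(A,B)\le(4+o_p(1))\ln p.$$
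A second composite feature adds at least two simple features, so it costs at least
$$2\ln n+2\gamma_N\ln\frac{N-1}2=\ln n+4\ln p-O(1)=\Big(4+\frac1\alpha-o(1)\Big)\ln p.$$
It is rejected. Hence $\mathcal Z^*=A$ and $M=3$.

*The second procedure does not stop at $s_0$.* By Theorem 1(i), it first accepts $X_1$. Since $\hat\Sigma_{AA}=I+o_p(1)$ and $\boldsymbol e\perp\boldsymbol x_1$,
$$T(A)=(1+o_p(1))\sum_{j\in A\setminus s_0}n\hat\rho_{s_0}(j)^2.$$
The sum has two terms, and the procedure chooses the larger. By (13) and (16), its gain is at least $(1-o_p(1))\ln p=(\alpha-o_p(1))\ln n$. Its cost is $\ln n$, because $\binom32=\binom31$. An irrelevant feature is therefore accepted, and $P(s^*=s_0)\to0$. ∎

If the logarithms of the binomial coefficients in (2) are omitted, the same example fails at the first step. That step then costs at least $N-1$, which is of order $n^{2\alpha}$, while its gain is $O_p(n)$. With probability tending to one, nothing is selected.

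## References

Barron, A., L. Birgé, and P. Massart (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields 113*, 301–413.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *The Annals of Statistics 34*, 559–583.

Cai, T. T. and L. Wang (2011). Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Transactions on Information Theory 57*, 4680–4688.

Chen, J. and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika 95*, 759–771.

Chen, J. and Z. Chen (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. *Statistica Sinica 22*, 555–574.

Ing, C.-K. and T. L. Lai (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica 21*, 1473–1513.

Joseph, A. (2013). Variable selection in high-dimension with random designs and orthogonal matching pursuit. *Journal of Machine Learning Research 14*, 1771–1800. Preprint version: arXiv:1109.0730.

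Luo, S. and Z. Chen (2013). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. *Journal of Statistical Planning and Inference 143*, 494–504. Preprint version: arXiv:1107.2502.

Luo, S. and Z. Chen (2014). Sequential Lasso cum EBIC for feature selection with ultra-high dimensional feature space. *Journal of the American Statistical Association 109*, 1229–1240. Preprint version: arXiv:1107.2734.

Luo, S. and Z. Chen (2021). Sequential interaction group selection by the principle of correlation search for high-dimensional interaction models. *Statistica Sinica 31*, 197–221. Accepted manuscript SS-2018-0253, doi:10.5705/ss.202018.0253.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal 41*, 463–501.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory 50*, 2231–2242.

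Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, T. (2009). On the consistency of feature selection using greedy least squares regression. *Journal of Machine Learning Research 10*, 555–568.
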